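# The direction search of the approximate subgradient algorithm: sharp bounds in fixed dimension and the effect of warm starts

Claude

*Autonomous unpublished manuscript*

**Abstract** The approximate subgradient algorithm of Bagirov and Nazari Ganjehlou looks for a descent direction by solving a growing system of linear inequalities. We bound the number of discrete gradients in one search, assuming that the systems are solved exactly. Let κ be the ratio of a bound on these gradients to the tolerance. In fixed dimension $n\ge3$, every choice of solutions terminates after $O(\kappa^{n/2})$ steps. This order is attained by the projected Polyak solver if it is always restarted from the initial direction. If the solver starts from its previous output, the worst case has order κ in fixed dimension and is $O(\kappa^2)$ in all dimensions. We prove that the order $\kappa^2$ is already attained when $n\ge\ln^3\kappa$, and is not attained when $n\le\ln^\beta\kappa$ with fixed $\beta<3/2$. All our examples are smooth nonconvex functions.

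**Keywords** nonsmooth optimization, discrete gradient, relaxation method, self-contracted sequences.

**Mathematics Subject Classification** 65K05, 90C56, 90C60.

## 1 Introduction

We are concerned with descent methods for the problem

$$\text{minimize } f(x),\qquad x\in\mathbb R^n,$$

with a Lipschitz objective $f$. Many such methods collect approximate subgradients until they find a descent direction or a short convex combination. In [4,16] the trial direction comes from the convex combination of least norm. Bagirov and Nazari Ganjehlou [5] instead allow any unit vector that satisfies a system of linear inequalities with tolerance δ.

They prove termination by a packing argument [5, Proposition 5]. If the approximate subgradients have norm at most κδ, that argument gives $O(\kappa^{n-1})$ steps for fixed $n$. They solve the systems by the projected Polyak method, and suggest starting it from the previous solution to save work.

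We show that the correct exponent is $n/2$ for $n\ge3$. Moreover, the Polyak method restarted from the initial direction (a *cold start*) attains this exponent, so it is as slow as the worst possible choice of solutions. Started from its previous output (a *warm start*), the same method needs only $\Theta(\kappa)$ steps for fixed $n$.

Our second result describes how the worst-case count for warm starts depends on the dimension. With $\sigma=\min\{1,(\ln\kappa)/n\}$, for every $\gamma>2$ we have

$$a\,\kappa^{2-K\sqrt\sigma}\le N_{\rm warm}(n,\kappa)\le K_\gamma\,\kappa^{2-a_\gamma\sigma^\gamma},\tag{1}$$

where the positive constants do not depend on $n$ or κ. Thus the dimension needed for a search of length of order $\kappa^2$ lies between $(\ln\kappa)^{3/2-o(1)}$ and $\ln^3\kappa$.

Two upper bounds for warm starts follow from known arguments. The bound $O(\kappa^2)$ is the classical estimate for relaxation methods [1,13]. The bound $O(\kappa)$ for fixed $n$ follows from the finite length of self-contracted curves [6,7,12]. Length bounds of this kind are applied to nested projections in [3], which also reports exponential dependence on $n$, and to gradient descent in [10]. They depend on the dimension alone and give neither side of (1) when $n/\ln\kappa$ is large. The recent exponential lower bounds for Goldstein stationarity [8,11] concern a different task, because discrete gradients need not be subgradients.

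The halved exponent has the same geometric source as in Dudley's approximation of convex bodies [9]. Our warm-start examples are screw lines in the sense of [14], with randomly sampled frequencies. A similar cube of a logarithm bounds the approximate rank of triangular matrices [2]. The upper bound in (1) uses the trace argument of Welch [15].

Section 2 describes the search. Section 3 treats arbitrary solutions and cold starts. Section 4 constructs long searches with warm starts, and Section 5 proves an inequality for self-contracted sequences. These are combined in Section 6. Section 7 contains concluding remarks.

## 2 Preliminaries

The parameter $c\in(0,1)$ below is fixed. The letters $a,K$ denote positive constants that depend only on $c$ and on any subscripted parameters. Their values may change from line to line.

### 2.1 The direction search

Fix $\lambda>0$, $z(\lambda)>0$, $\alpha\in(0,1]$ and $e\in\{-1,1\}^n$. Given $x$ and a unit vector $g$, put $x^0=x+\lambda g$. Obtain $x^j$ from $x^{j-1}$ by adding $z(\lambda)\alpha^je_j$ to coordinate $j$, and let $i$ maximize $|g_i|$.

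For $j\ne i$, coordinate $j$ of the *discrete gradient* $\Gamma(x,g)$ is $[f(x^j)-f(x^{j-1})]/[z(\lambda)\alpha^je_j]$. Coordinate $i$ is determined by

$$f(x+\lambda g)-f(x)=\lambda\langle\Gamma(x,g),g\rangle .$$

**Algorithm 1** ([5]) Take $\delta>0$ and a unit vector $g^1$, and set $k=1$.

*Step 1.* Compute $v^k=\Gamma(x,g^k)$.

*Step 2.* Find a unit vector $g^{k+1}$ with $\langle v^j,g^{k+1}\rangle+\delta\le0$ for all $j\le k$. Stop if there is none.

*Step 3.* Stop if $f(x+\lambda g^{k+1})-f(x)\le-c\delta\lambda$. Otherwise increase $k$ and return to Step 1.

If $N$ discrete gradients are computed, then

$$\langle v^j,g^k\rangle\le-\delta\quad(j<k\le N),\qquad \langle v^k,g^k\rangle>-c\delta\quad(2\le k\le N).\tag{2}$$

### 2.2 Solving the systems

Put $\varphi_k(y)=\max\{0,\ \langle v^j,y\rangle+\delta:\ j\le k\}$, and let $Y_k$ be the zero set of $\varphi_k$ in the closed unit ball. The solver of [5, Section 4.1] iterates

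$$y^+=\operatorname{Proj}\big(y-\varphi_k(y)\,w/\|w\|^2\big)$$

while $\varphi_k(y)>0$. Here Proj is the projection onto the ball, and $w$ is the average of the $v^j$ with largest residual $\langle v^j,y\rangle+\delta$. The inner step projects onto a half-space containing $Y_k$. Hence

$$\|y^+-y^*\|^2\le\|y-y^*\|^2-\varphi_k(y)^2/\|w\|^2\qquad(y^*\in Y_k).\tag{3}$$

If $Y_k\neq\emptyset$, the iterates therefore converge to a point $y^{k+1}\in Y_k$. We take this exact limit and put $g^{k+1}=y^{k+1}/\|y^{k+1}\|$. We assume that an empty $Y_k$ is recognized. A *cold start* begins every solve at $g^1$. A *warm start* begins the $k$-th solve at $y^k$, where $y^1=g^1$.

For $\kappa\ge2$, consider all runs in which κδ bounds both the Lipschitz constant of $f$ and the norms $\|v^k\|$. By [5, Proposition 1], this holds for every $L$-Lipschitz function if $\kappa\ge2nL/\delta$. Let $N_{\rm any}(n,\kappa)$, $N_{\rm cold}(n,\kappa)$ and $N_{\rm warm}(n,\kappa)$ be the largest values of $N$ with arbitrary solutions, cold starts and warm starts, respectively. We write $\eta=(1-c)/\kappa$.

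### 2.3 Prescribing the discrete gradients

**Proposition 1** *Let $g^1,\dots,g^N$ be unit vectors, let $\|v^k\|\le V$, and put $\pi_k=\langle v^k,g^k\rangle$. Suppose that all $\pi_k\ge0$ and that, for some $A\ge1$,*

$$\langle v^j,g^k\rangle\le-\delta,\qquad \pi_k\le A(\pi_j+\delta)\qquad(j<k).$$

*For every $\lambda>0$ there is a $13AV$-Lipschitz function $f\in C^\infty$ such that $\Gamma(0,g^k)=v^k$ for all $k$ whenever $z(\lambda)/\lambda$ is small enough. No $g^k$ passes the test in Step 3 at $x=0$.*

*Proof:* Put $r_k=\frac13\min\{1,\min_{j\ne k}\|g^j-g^k\|\}$. For $j<k$ we have $V\|g^j-g^k\|\ge\pi_j+\delta$. Thus $r_k>0$ and $\pi_k\le3AVr_k$.

Choose a smooth $\chi:\mathbb R^n\to[0,1]$ with $\|\nabla\chi\|\le3$ that equals 1 on the ball of radius $1/2$ and vanishes outside the unit ball. Define

$$f(x)=\sum_k\chi\Big(\frac{x-\lambda g^k}{\lambda r_k}\Big)\langle v^k,x\rangle .$$

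The supports are disjoint. On the $k$-th one, $|\langle v^k,x\rangle|\le\lambda(\pi_k+Vr_k)$, so $\|\nabla f\|\le V+3(3A+1)V\le13AV$. Finally, $f(0)=0$ and $f(x)=\langle v^k,x\rangle$ near $\lambda g^k$. This gives the other claims when $\sqrt n\,z(\lambda)\le\lambda\min_kr_k/2$. □

## 3 Arbitrary solutions and cold starts

**Proposition 2** *For $n\ge2$ we have $N_{\rm any}(n,\kappa)\le1+2\pi(16/\eta)^{n/2}$.*

*Proof:* Fix $2\le j\le N$ and write $g=g^j$. By (2), there is a unit vector $w\perp g$ such that $\langle w,g^k\rangle\le-\eta$ whenever $k>j$ and $\langle g,g^k\rangle\ge0$. Indeed, normalize $v^j-\langle v^j,g\rangle g$. If this vector is zero, there is no such $k$ and any $w$ will do.

Consider the vectors $u=g+\xi$, where

$$\xi=(1-s)w+\zeta,\qquad \eta/8\le s\le\eta/4,\qquad \zeta\perp g,w,\qquad\|\zeta\|^2<\eta/8 .$$

Then $1-\eta/4\le\|\xi\|<1$, so $\|\xi\|<\|u\|/\sqrt2<1=\langle u,g\rangle$.

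Let $k>j$. If $\langle g,g^k\rangle<0$, then $\langle u,g^k\rangle\le\|\xi\|$. Otherwise, with $d=\|g-g^k\|$,

$$\langle u,g^k\rangle\le1-\tfrac12d^2+\|\zeta\|d-\tfrac34\eta\le1+\tfrac1{16}\eta-\tfrac34\eta\le\|\xi\| .$$

Thus $j$ is the last index for which $\langle u,g^j\rangle>\|u\|/\sqrt2$.

Let $\Omega_j$ consist of the multiples $tu$, $0<t\le1$, of these vectors. The sets $\Omega_j$ are disjoint and lie in the ball of radius $\sqrt2$. Each has volume $\omega_{n-2}(\eta/8)^{n/2}/n$, where $\omega_n=2\pi\omega_{n-2}/n$ is the volume of the unit ball. Comparing volumes proves the claim. □

For the lower bound we need a long sequence of unit vectors in which consecutive terms are almost opposite.

**Proposition 3** *Let $n\ge3$ and $0<h\le a/\sqrt n$, with $a$ small enough. There are an integer $M\ge\max\{16,(Kh\sqrt n)^{-(n-2)}\}$ and unit vectors $w_k\in\mathbb R^{n-1}$, $k\in\mathbb Z$, such that*

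$$h^2\le\|w_k+w_{k+1}\|^2\le(1+\tfrac1{400})h^2,\qquad\|w_{k+1}-w_{k-1}\|^2\ge2h^2,$$

*and $\|w_j+w_k\|^2\ge2h^2$ whenever $|j-k|\le M$ and $j\neq k\pm1$.*

*Proof:* We take $w_k=(-1)^ku_k$. For $n=3$, let $u_k=(\cos k\vartheta,\sin k\vartheta)$ with $2\sin(\vartheta/2)=h$, and let $M=\lfloor1/\vartheta\rfloor$.

For $n\ge4$, let $q$ be the largest even integer with $2qh\sqrt n\le1/25$, and let $M=q^{n-2}$. The grid $\{1,\dots,q\}^{n-2}$ has a Hamiltonian cycle because $q$ is even. Double its coordinates and insert the midpoints of its edges. This gives a cycle $(\xi_k)$ of $2M$ lattice points in which neighbours are at distance 1 and all other pairs are at distance at least $\sqrt2$.

Repeat the cycle periodically and put $u_k=(h\xi_k,\sqrt{1-h^2\|\xi_k\|^2})$. Since $\|h\xi_k\|\le1/25$, lifting the points $h\xi_k$ to the sphere multiplies squared distances by a factor between 1 and $1+1/400$. Also $\|u_j+u_k\|\ge1$ for all $j,k$. The claims follow by considering the parity of $j-k$. □

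**Theorem 1** *If $n\ge3$ and $\kappa\ge Kn$, then*

$$(a\kappa/n)^{n/2}\le N_{\rm cold}(n,\kappa)\le N_{\rm any}(n,\kappa)\le1+2\pi\Big(\frac{16\kappa}{1-c}\Big)^{n/2}.$$

*In particular, both counts are $\Theta(\kappa^{n/2})$ for fixed $n\geq3$.*

*Proof:* Only the first inequality remains. Take $h\le1/10$, $M$ and $w_k$ as in Proposition 3, and put

$$\delta=10^{-5}h^2,\qquad N=\lfloor M/(4h^2)\rfloor,\qquad b_k=\tfrac1{10}e^{2h^2k/M},\qquad v^k=(1,b_kw_k).$$

Then $1/10\le b_k\le1/5$ for $1\le k\le N$. Let $g^1=(1,0,\dots,0)$ and $R_j(y)=\langle v^j,y\rangle+\delta$.

Consider the $k$-th solve, $k<N$. All residuals are equal at $g^1$. For now, suppose that the solver uses $v^k$ alone in its first iteration. We remove this assumption at the end. An iteration along $v$ changes $\|y\|^2$ by $(\delta^2-\langle v,y\rangle^2)/\|v\|^2$. This is negative for the iterations below, so Proj is inactive.

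*The first iteration* gives $y'=g^1-tv^k$, where $t=(1+\delta)/(1+b_k^2)\in[0.96,1]$. The residuals are

$$R_j(y')=t\langle b_kw_k-b_jw_j,\ b_kw_k\rangle .$$

In particular $R_{k\pm1}(y')\ge t/100>2\delta$. For $k=1$ the solve ends here, and $\langle v^2,y^2\rangle>0$.

*The second iteration.* Let $k\ge2$. Projecting $y'$ onto the hyperplane $R_{k-1}=0$ gives $y''=y'-t\theta v^{k-1}$, where

$$\theta=\frac{\langle b_kw_k-b_{k-1}w_{k-1},\,b_kw_k\rangle}{1+b_{k-1}^2}\in\Big[\frac1{100},\frac1{10}\Big].$$

Put $\rho_j=b_j/b_{k-1}$ and $d_j=\|w_j+w_k\|^2$, and define

$$G_j=1-\rho_j+\tfrac12\rho_jd_j,\qquad E_j=G_j-\tfrac12d_{k-1},\qquad F_j=1-\rho_j+\tfrac12\rho_j\|w_j-w_{k-1}\|^2 .$$

Direct substitution gives

$$R_{k-1}(y')-R_j(y')=tb_kb_{k-1}E_j,\qquad R_j(y'')=tb_{k-1}(\theta b_{k-1}F_j-b_kE_j).\tag{4}$$

We claim that $G_j\ge h^2$ for $j\le k-2$. If $k-j\le M$, then $G_j$ is a convex combination of 1 and $d_j/2\ge h^2$. Otherwise $G_j\ge1-e^{-2h^2}\ge h^2$. Consequently, for $j\le k-2$,

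$$E_j\ge0.4\,G_j>0,\qquad F_j\le2G_j+d_{k-1}\le8E_j .$$

By (4) and $R_k(y')=0$, the unique largest residual at $y'$ is $R_{k-1}$, so the solver does move to $y''$. Again by (4), $R_j(y'')<0$ for $j\le k-2$. Also $R_k(y'')=-t\theta\langle v^k,v^{k-1}\rangle<0$. Hence the solve ends with $y^{k+1}=y''$.

*The next inequality is violated.* Since $M\ge16$, we have $1\le\rho_{k+1}\le1+h^2/2$. Proposition 3 then gives

$$-h^2\le E_{k+1}\le h^2/800,\qquad h^2/2\le F_{k+1}\le3h^2 .$$

Therefore

$$\delta<tb_{k-1}^2h^2/400\le R_{k+1}(y'')\le h^2 .$$

The last $n-1$ coordinates show that $\|y''\|\ge t(b_k-\theta b_{k-1})\ge1/12$. In the notation of Proposition 1, we have obtained $\pi_1=1$, $0<\pi_2\le2$, and $0<\pi_k\le K\delta$ for $k\ge3$.

*Breaking the tie.* Replace each $v^k$ by $(1+k\tau)v^k$ with $\tau>0$. The newest residual is now the unique largest one at $g^1$. The finitely many other comparisons that determine the run are strict, except for the equalities enforced by the projections. They therefore persist for small τ.

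Proposition 1, with $V=2$ and an absolute constant $A$, realizes this run by a $K$-Lipschitz function. We may thus take $h^2=K/\kappa$. Then $N\ge(a\kappa/n)^{n/2}$. □

## 4 Long searches with warm starts

A *sine sum with $m$ terms* is a function $F(\tau)=\sum_{j=1}^md_j\sin\omega_j\tau$ with $d_j>0$ and $0<\omega_j\le1$. It is increasing on $[0,1]$. We put $W(F)=\sum_jd_j/\omega_j$.

**Proposition 4** *Let $F$ be a sine sum with $m$ terms and $F'(0)\ge1/2$. Let $0<h\le1/4$ and $T\ge1$, and suppose that $F\ge F(h/2)$ on $[h/2,T]$. If $n\ge2m$ and $\kappa\ge K\sqrt{W(F)}/h$, then $N_{\rm warm}(n,\kappa)\ge\lfloor T/h\rfloor$.*

*Proof:* Put $p_j=d_j/(4\sin(\omega_jh/2))$ and $Z=\sum_jp_j\le W(F)/h$. Define unit vectors in $\mathbb R^{2m}$ by

$$y^k=Z^{-1/2}\big(\sqrt{p_j}\cos\omega_jhk,\ \sqrt{p_j}\sin\omega_jhk\big)_{j\le m}.$$

They satisfy $\langle y^{k+1}-y^k,y^l\rangle=F(h(l-k-\frac12))/(2Z)$. In particular, all steps have the same length $r$, where $r^2=F(h/2)/Z\ge h^2/(8W(F))$.

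Let $v^k=2\delta(y^k-y^{k+1})/r^2$. Then $\|v^k\|\le6\delta\sqrt{W(F)}/h$ and

$$\langle v^k,y^l\rangle=-\delta\,F\big(h(l-k-\tfrac12)\big)/F(h/2).$$

This equals δ for $l=k$, and is at most $-\delta$ for $1\le k<l\le T/h$. So only the newest inequality is violated at $y^k$. One iteration of the solver leads to $y^k-2\delta v^k/\|v^k\|^2=y^{k+1}$, which solves the system. Apply Proposition 1 with $g^k=y^k$ and $A=1$. □

It remains to find sine sums that have few terms and stay positive for a long time.

**Proposition 5** *Let $R\ge20$ and let $B\ge1$ be an integer. There is a sine sum $F$ with at most $KB\ln^3R$ terms such that*

$$\tfrac12\le F'(0)\le2,\qquad W(F)\le(2R)^B,\qquad F\ge\tfrac14\ \text{ on }[1,R^B/10].$$

*Proof:* Put $\ell=\ln R$, $\epsilon=1/80$ and $m=\lceil K\ell^3\rceil$, with $K$ large. Split $[1/R,1]$ into $m$ intervals of equal logarithmic length $\ell/m\le\epsilon$. Independently choose $\omega_j$ in the $j$-th interval with density proportional to $1/\omega$. Let

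$$P(\tau)=\frac\ell m\sum_j\sin\omega_j\tau,\qquad P_0(\tau)=\mathbb EP(\tau)=\operatorname{Si}(\tau)-\operatorname{Si}(\tau/R),$$

where Si is the sine integral. Comparing each term with the integral over its interval gives, for every choice of frequencies,

$$|P(\tau)-P_0(\tau)|\le\epsilon\tau\quad(\tau\ge0),\qquad|P'(0)-1+1/R|\le\epsilon,\qquad W(P)\le e^\epsilon R.\tag{5}$$

In particular, $P-P_0$ is 3-Lipschitz. At a fixed τ, Hoeffding's inequality bounds the probability of $|P-P_0|>\epsilon i/2$ by $2\exp(-\epsilon^2i^2m/(8\ell^2))$. Sum this over a grid of spacing $\epsilon/6$ in $[0,R^i]$ and over $i\ge1$. For large $K$ the sum is less than 1. We can therefore fix $P$ such that

$$|P-P_0|\le\epsilon i\quad\text{on }[0,R^i],\qquad i=1,2,\dots\tag{6}$$

Define $F(\tau)=\sum_{b=0}^{B-1}2^bP(\tau/R^b)$. The bounds on $F'(0)$ and $W(F)$ follow from (5). The same sum formed with $P_0$ is

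$$F_0(\tau)=\operatorname{Si}(\tau)+\sum_{b=1}^{B-1}2^{b-1}\operatorname{Si}(\tau/R^b)-2^{B-1}\operatorname{Si}(\tau/R^B).$$

Let $1\le\tau\le R^B/10$, and choose $q\le B-1$ with $R^q\le\tau<R^{q+1}$. Recall that $0\le\operatorname{Si}(x)\le x$ for $x\ge0$, and that $\operatorname{Si}(x)\ge0.9$ for $x\ge1$. The term with argument $\tau/R^q$ is at least $0.45\cdot2^q$, and the subtracted term is at most $0.1\cdot2^q$. By (5) and (6),

$$|F(\tau)-F_0(\tau)|\le\epsilon\sum_{b\le q}2^b(q+1-b)+\epsilon\sum_{b>q}2^bR^{q+1-b}\le8\epsilon2^q=0.1\cdot2^q.$$

Hence $F(\tau)\ge2^q/4$. □

## 5 An inequality for self-contracted sequences

A sequence $(x_s)$ is *self-contracted* if $\|x_{s'}-x_t\|\le\|x_s-x_t\|$ for $s\le s'\le t$. All intervals below have integer endpoints. For $J=[s,s']$ put $|J|=s'-s$ and $v_J=x_{s'}-x_s$. The points indexed by $J$ form a set of diameter at most $2\|v_J\|$.

Let $\mu_t$ be the measure that spreads the mass $\|x_s-x_t\|^2-\|x_{s+1}-x_t\|^2\ge0$ uniformly over $[s,s+1]$, for each $s<t$. If $J$ ends no later than $t$ and $t'$, then

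$$\mu_t([s,t])=\|x_s-x_t\|^2,\qquad 2\langle v_J,x_{t'}-x_t\rangle=\mu_{t'}(J)-\mu_t(J).\tag{7}$$

The plan is as follows. A sequence whose squared displacement grows no faster than time, over $k$ dyadic scales, must use nearly $k^{3/2}$ dimensions. Distant ranges of scales use almost orthogonal subspaces. Together these facts limit the number of such ranges.

### 5.1 One range of scales

**Proposition 6** *Let ν be a compactly supported measure on $\mathbb R$ without atoms and of total mass $|\nu|$. Put $\rho_j(s)=2^{-j}\nu([s,s+2^j])$. Then*

$$\sum_{j=0}^{k-1}\sum_{s\in\mathbb Z}\min\{1,(\rho_j(s)-\rho_{j+1}(s))^2\}\le16\sqrt k\,|\nu| .$$

*Proof:* We have $\sum_s\rho_j(s)=|\nu|$ and $\rho_{j+1}(s)=\frac12(\rho_j(s)+\rho_j(s+2^j))$. Let $\phi(x)=\sqrt k(1-e^{-x/\sqrt k})$. By concavity, the numbers

$$\phi(\rho_{j+1}(s))-\tfrac12\phi(\rho_j(s))-\tfrac12\phi(\rho_j(s+2^j))$$

are nonnegative. Their sum over $j$ and $s$ telescopes and is at most $|\nu|$. If $\rho_{j+1}(s)\le\sqrt k$, the displayed number is at least $(\rho_j(s)-\rho_{j+1}(s))^2/(2e^2\sqrt k)$. There are at most $\sqrt k|\nu|$ other pairs $(j,s)$. Finally, $2e^2+1<16$. □

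A *$k$-block* is a self-contracted sequence $x_0,\dots,x_{2^k}$ of diameter at most 1, where $k\ge2$. Let $X$ be the matrix with columns $x_t-x_0$, $1\le t\le2^k$. Let $P$ project onto the span of the left singular vectors of $X$ whose singular values exceed $2^{-2k}$. We call $h=\operatorname{rank}P$ the *rank* of the block, and put

$$S(J)=2^k\|v_J\|^2/|J|.$$

If $\|v_J\|\ge2^{-k}$, the direction $u=v_J/\|v_J\|$ satisfies $\|Pu\|^2\ge1/2$. Every nonnegative combination $A$ of the corresponding matrices $uu^T$ therefore satisfies

$$(\operatorname{tr}A)^2\le4(\operatorname{tr}PA)^2\le4h\operatorname{tr}A^2.\tag{8}$$

**Proposition 7** *Consider a $k$-block of rank $h$.*

*(i) For each $0\le j<k$, the average of $\sqrt{S(J)}$ over the intervals of length $2^j$ is at most $K\sqrt{h+1}$.*

*(ii) Let $\beta<3/2$ and $k\ge k_0(\beta)$. Suppose that, for every $j\le k/2$, at most a fraction $1/k$ of the intervals of length $2^j$ have $S(J)<1/k$. Then $h\ge k^\beta$.*

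*Proof:* (i) Divide the intervals into $2^j$ chains of adjacent intervals, each with at most $p=2^{k-j}$ members. Every $\mu_t$ has mass at most 1, so (7) gives $\sum_{J,J'}|\langle v_J,v_{J'}\rangle|\le3p$ within a chain.

Let $A=\sum v_Jv_J^T/\|v_J\|$, summed over the members with $\|v_J\|\ge2^{-k}$. Then $\operatorname{tr}A^2\le3p$, and (8) gives $\sum\|v_J\|\le\sqrt{12hp}+1$ for the whole chain. Sum over the chains and divide by the number of intervals, which is at least $2^{k-1}$.

(ii) We may assume $h<k^2$. By (i), only a fraction $O(k^{-2})$ of the intervals of each length $2^j<2^k$ have $S>k^6$. Put $\ell=\lceil\log_2k\rceil$, $m=\lfloor k/\ell^2\rfloor$ and $r=30\ell$.

*Random intervals.* Choose integers

$$p\in[k/4,k/2-1],\qquad o\in[1,m],\qquad s_0\in[0,2^k-k2^{k/2}]$$

independently and uniformly, and put $q=2^p$. For $b=1,\dots,m$ define

$$W_b=[s_0+2(b-1)q,\ s_0+2bq],\qquad j_b=p-3m+o+b.$$

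Choose $s_b$ uniformly among the first $q$ integers of $W_b$. For large $k$ the intervals $J_b=[s_b,s_b+2^{j_b}]$ and $J_b^+=[s_b,s_b+2^{j_b+r}]$ lie in $W_b$. Call $J_b$ *good* if

$$\max_{b'}S(W_{b'})\le k^6,\qquad S(J_b^+)\le k^6,\qquad S(J_b)\ge\max\{1/k,\ S(W_b)/2\}.$$

Given its length, each of these intervals has a position within total variation distance $O(k2^{-k/2})$ of uniform. The laws of $j_b$ and $p+1$ are within distance $O(m/k)$ of each other.

Let ξ be $\log_2S$ truncated to $[-\ell,6\ell]$. Then $\xi(J_b)-\xi(W_b)$ has mean $O(1/\ell)$ and never exceeds $7\ell$. For large $k$ it is therefore at least $-1$ with probability at least $1/(8\ell)$. Outside an event of probability $O(1/k)$, both $S(J_b)$ and $S(W_b)$ lie in $[1/k,k^6]$ and the first two conditions for goodness hold. So $J_b$ is good with probability at least $1/(9\ell)$.

For fixed $(p,o,s_0)$, let $A_b$ be the average over $s_b$ of $\mathbf 1_{\{J_b\text{ good}\}}uu^T$, where $u$ is the direction of $v_{J_b}$. By (8) and Jensen's inequality,

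$$\Big(\frac m{9\ell}\Big)^2\le4h\sum_{b,b'}\mathbb E\operatorname{tr}(A_bA_{b'}).\tag{9}$$

*Distant indices.* Let $b'\ge b+r$. We may assume that every $W_i$ has $S\le k^6$, since otherwise $A_b=0$. The points indexed by $\bigcup_iW_i$ then have squared diameter at most $8k^8q2^{-k}$. For $t\in W_{b'}$, the average of $\mu_t(J_b)$ over $s_b$ is at most

$$2^{j_b}\mu_t(W_b)/q\le8k^82^{j_b-k}.$$

Good intervals satisfy $\|v_{J_b}\|\|v_{J_{b'}}\|\ge2^{(j_b+j_{b'})/2-k}/k$. Using (7) and $\langle u,u'\rangle^2\le|\langle u,u'\rangle|$, we get

$$\operatorname{tr}(A_bA_{b'})\le8k^92^{-(b'-b)/2}\le8k^{-6}.\tag{10}$$

*Equal indices.* Fix $p,s_0,b$ and write $W=W_b$, $j=j_b$. We may assume $S(W)>0$. For $t\in W$, restrict $2^k\mu_t/S(W)$ to $W$. This measure has mass at most $8q$. Let $\rho_i^t$ be its averages as in Proposition 6.

Let $J=[s,s+2^j]$ and $J'$ be independent copies of $J_b$, with directions $u,u'$. Then $\operatorname{tr}A_b^2$ is the expectation of $\langle u,u'\rangle^2$ restricted to the event that both are good. At the cost of a factor 2, consider only pairs in which $J'$ starts at or after $s$. Those in which it starts before the end of $J^+$ have probability at most $2^{r-m}$.

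For the remaining good pairs, apply (7) to $J$ and to $J^+$. Since $\sqrt{S(J)S(J')}\ge S(W)/2$, we obtain

$$|\langle u,u'\rangle|\le2^{-r}\frac{\|v_{J^+}\|}{\|v_J\|}+\sum_t|\rho_j^t(s)-\rho_{j+r}^t(s)|,$$

where $t$ runs over the two endpoints of $J'$. The first term is at most $k^{7/2}2^{-r/2}\le1/k$. The left side is at most 1, so the Cauchy–Schwarz inequality gives

$$\langle u,u'\rangle^2\le(2r+1)\Big(k^{-2}+\sum_t\sum_{i=j}^{j+r-1}\min\{1,(\rho_i^t(s)-\rho_{i+1}^t(s))^2\}\Big).$$

Now average over $o$ as well, noting that $W$ does not depend on $o$. Each $i$ occurs for at most $r$ of the $m$ values of $o$. For each $o$ and each endpoint, the pair $(s,t)$ takes any given value with probability at most $q^{-2}$. Applying Proposition 6 for each of the $2q+1$ integers $t\in W$ yields

$$\mathbb E\operatorname{tr}A_b^2\le K\ell^2\sqrt k/m .$$

For $|b-b'|<r$ use $2\operatorname{tr}(A_bA_{b'})\le\operatorname{tr}A_b^2+\operatorname{tr}A_{b'}^2$. Together with (10), this bounds the sum in (9) by $K\ell^3\sqrt k$. Hence $h\ge ak^{3/2}/\ell^9\ge k^\beta$ for large $k$. □

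### 5.2 Combining the ranges

**Proposition 8** *Let $1<\beta<3/2$, and let $k\ge k_0(\beta)$ be an integer. Suppose that $x_0,\dots,x_N\in\mathbb R^n$ satisfy*

$$\|x_s-x_t\|^2-\|x_{s+1}-x_t\|^2\ge1\qquad(0\le s<t\le N).\tag{11}$$

*Then $N^{1+1/k}\le16\exp(n/k^\beta)\,\|x_0-x_N\|^2$.*

*Proof:* Fix $\beta'\in(\beta,3/2)$. We use only intervals whose length is a power of 2, and put $Q(J)=\|v_J\|^2/|J|^{1+1/k}$. Let $J_0$ be the longest such interval ending at $N$. It suffices to prove $Q(J_0)\ge\frac14\exp(-n/k^\beta)$.

We construct intervals $J_0\supset I_1\supset J_1\supset I_2\supset\cdots$ and measures $\nu_i$ on $I_i$ of mass at most 1. Write

$$\Psi_i(J)=\sum_{p=1}^i\nu_p(J)\,(|I_p|/|J|)^{3/4}.$$

The construction maintains $\Psi_i(J_i)\le1$.

*Stage $i$.* Let $I_i$ minimize $Q$ among the intervals $I\subset J_{i-1}$ with $\Psi_{i-1}(I)\le1$. Stop if $|I_i|<2^{k+2}$. In that case (11) gives $Q(I_i)\ge|I_i|^{-1/k}\ge1/4$.

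Otherwise divide $I_i$ into $2^{k+2}$ equal cells. Let $\nu_i$ be the restriction to $I_i$ of

$$2^{-k-5}\|v_{I_i}\|^{-2}\sum_t\mu_t,$$

where $t$ runs over the endpoints of the cells. Its mass is at most 1, so $\Psi_i(I_i)\le2$.

In each quarter of $I_i$, the points $x_t/(2\|v_{I_i}\|)$ indexed by cell endpoints form a $k$-block. If $J$ consists of $2^j$ consecutive cells of one quarter and $S(J)$ is computed in that block, then

$$Q(J)/Q(I_i)=16\cdot2^{(k+2-j)/k}S(J)\le64S(J).\tag{12}$$

For $j\le k/2$, the sum of $\Psi_i(J)$ over these intervals is at most $2\cdot2^j2^{3(k+2-j)/4}\le6\cdot2^{7k/8}$. So in each quarter all but a fraction $1/k$ of them have $\Psi_i(J)\le1$. For those, the minimality of $I_i$ and (12) give $S(J)\ge1/64$. By Proposition 7(ii), each quarter has rank at least $k^{\beta'}$.

We now mark one quarter and choose a cell $J_i$ to its left with $\Psi_i(J_i)\le1$.

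- If the second quarter has rank at least $k^3$, mark it and choose $J_i$ in the first quarter. By (12), $Q(J_i)/Q(I_i)\le2^{k+6}$.
- Otherwise mark the third quarter. By Proposition 7(i), at least half of the cells of the second quarter have $S\le Kk^3$. Choose $J_i$ among them. Then $Q(J_i)/Q(I_i)\le k^4$.

Let $X_i$, $P_i$ and $h_i$ be the matrix, projector and rank of the marked block. In both cases

$$Q(I_{i+1})\le Q(J_i)\le Q(I_i)\exp(4h_ik^{-\beta'}\ln k).\tag{13}$$

*The sum of the ranks.* Let $i<i'$ and $\theta=|I_{i'}|/|I_i|\le2^{-k(i'-i)}$. Since $\Psi_i(I_{i'})\le1$, every cell endpoint $t$ of $I_i$ satisfies

$$\mu_t(I_{i'})\le2^{k+5}\|v_{I_i}\|^2\theta^{3/4}.$$

The minimality of $I_i$ also gives $\|v_{I_{i'}}\|\ge\|v_{I_i}\|\theta^{5/8}$.

The interval $I_{i'}$ precedes the marked quarter of $I_i$. By (7), every entry of $X_{i'}^TX_i$ is therefore at most $2^{k+2}\theta^{1/8}$ in absolute value. This matrix has order $2^k$, and the retained singular values exceed $2^{-2k}$. Hence

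$$\|P_{i'}P_i\|\le2^{6k+2}\theta^{1/8}\le2^{k(7-(i'-i)/8)}.$$

It follows that $\sum_{i'}\|P_{i'}P_i\|\le115$ for every $i$. The norm of $\sum_iP_i$ equals that of the block matrix $(P_iP_{i'})$, so it is at most 115. Taking traces gives $\sum_ih_i\le115n$.

Multiplying the inequalities (13), we conclude that

$$\tfrac14\le Q(J_0)\exp(460\,nk^{-\beta'}\ln k)\le Q(J_0)\exp(n/k^\beta)$$

for large $k$. □

## 6 The number of steps with warm starts

**Theorem 2** *Let $n\ge2$, $\kappa\ge2$ and $\sigma=\min\{1,(\ln\kappa)/n\}$. Then*

$$a\kappa\le N_{\rm warm}(n,\kappa)\le\min\{K_n\kappa,\ K\kappa^2\},$$

*and, for every $\gamma>2$,*

$$a\,\kappa^{2-K\sqrt\sigma}\le N_{\rm warm}(n,\kappa)\le K_\gamma\,\kappa^{2-a_\gamma\sigma^\gamma}.$$

*Proof:* Write $\Lambda=\ln\kappa$.

*Upper bounds.* By (2) and $\|y^k\|\le1$, we have $\varphi_k(y^k)\ge(1-c)\delta$ for $k\ge2$. Also $y^l\in Y_k$ for $l>k$. Thus (3) gives

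$$\|y^k-y^l\|^2-\|y^{k+1}-y^l\|^2\ge\eta^2\qquad(2\le k<l\le N).$$

The points $x_s=y^{s+2}/\eta$ satisfy (11) and have diameter at most $2/\eta$. Summing (11) gives $N-2\le4/\eta^2$.

A self-contracted sequence in $\mathbb R^n$ has length at most $K_n$ times its diameter [6]. Each step here has length at least 1, so $N\le K_n\kappa$.

For the last upper bound we may assume $N-2\ge\kappa$, since otherwise it holds with any $a_\gamma\le1$. Apply Proposition 8 with $\beta=1+1/\gamma$ and $k=\lceil k_0(\beta)(2/\sigma)^\gamma\rceil$. Then $n/k^\beta\le\Lambda/(2k)$, so

$$N-2\le K\kappa^2\exp\Big(\frac n{k^\beta}-\frac\Lambda k\Big)\le K\kappa^{2-1/(2k)}\le K\kappa^{2-a_\gamma\sigma^\gamma}.$$

*Lower bounds.* We may assume that κ is large. Proposition 4 with $F(\tau)=\sin\tau$, $T=1$ and $h=K/\kappa$ gives $N_{\rm warm}\ge a\kappa$.

Next let $B=\lceil K'\Lambda\sqrt\sigma\rceil$, with $K'$ a large constant. If $B>\Lambda/4$, then $8K'\sqrt\sigma\ge1$, and the bound $a\kappa$ already suffices.

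Otherwise $\sigma=\Lambda/n$. Define $R$ by $(2R)^B=(a'\kappa)^2$, with $a'$ a small constant. Then $R\ge20$ and $\ln R\le2\Lambda/B$. The sine sum of Proposition 5 has at most $K\Lambda^3/B^2\le n/2$ terms.

Take $h=1/4$ and $T=R^B/10$. We have $F(h/2)\le1/4$, the function $F$ increases on $[0,1]$, and $F\ge1/4$ on $[1,T]$. So Proposition 4 applies and gives

$$N_{\rm warm}\ge\lfloor4T\rfloor\ge a\kappa^22^{-B}\ge a\kappa^{2-K\sqrt\sigma}.\qquad\square$$

**Corollary 1** *If $n\ge\ln^3\kappa$, then $N_{\rm warm}(n,\kappa)=\Theta(\kappa^2)$ as $\kappa\to\infty$. If $2\le n\le\ln^\beta\kappa$ with fixed $\beta<3/2$, then $N_{\rm warm}(n,\kappa)=o(\kappa^2)$.*

*Proof:* In the first case $\Lambda\sqrt\sigma\le1$. In the second we may assume $\beta>1$ and choose $2<\gamma<1/(\beta-1)$. Then $\Lambda\sigma^\gamma\ge\Lambda^{1-\gamma(\beta-1)}\to\infty$. □

**Remark 1** The upper bounds use only (11). They also hold for successive Euclidean projections onto nested closed convex subsets of the unit ball, provided that every step has length at least η.

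## 7 Conclusions

In every fixed dimension $n\ge3$, the exponent $n-1$ implicit in the termination proof of [5] can be lowered to $n/2$, and no further. The warm start suggested there changes the worst-case number of discrete gradients from order $\kappa^{n/2}$ to order κ. With warm starts, the dimension-free bound $O(\kappa^2)$ is attained in polylogarithmic dimension.

The exact power of $\ln\kappa$ required for this remains open, and our bounds place it between $3/2$ and 3. The lower bounds concern a single direction search on nonconvex functions. They do not determine the worst case for convex objectives.

## References

1. Agmon S. (1954) The relaxation method for linear inequalities, *Canadian Journal of Mathematics*, 6: 382–392.
2. Alon N., Lee T., Shraibman A. and Vempala S. (2013) The approximate rank of a matrix and its algorithmic applications, *Proceedings of STOC 2013*, 675–684.
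3. Argue C.J., Bubeck S., Cohen M.B., Gupta A. and Lee Y.T. (2019) A nearly-linear bound for chasing nested convex bodies, *Proceedings of SODA 2019*; arXiv:1806.08865.
4. Bagirov A.M., Karasözen B. and Sezer M. (2008) Discrete gradient method: derivative-free method for nonsmooth optimization, *Journal of Optimization Theory and Applications*, 137: 317–334.
5. Bagirov A.M. and Nazari Ganjehlou A. (2008) An approximate subgradient algorithm for unconstrained nonsmooth, nonconvex optimization, *Mathematical Methods of Operations Research*, 67: 187–206.
6. Daniilidis A., David G., Durand-Cartagena E. and Lemenant A. (2015) Rectifiability of self-contracted curves in the Euclidean space and applications, *Journal of Geometric Analysis*, 25: 1211–1239.
7. Daniilidis A., Ley O. and Sabourau S. (2010) Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, *Journal de Mathématiques Pures et Appliquées*, 94: 183–199.
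8. Ding Y. and Yuan Y. (2026) Exponential deterministic query complexity of Goldstein stationarity, arXiv:2609.38082.
9. Dudley R.M. (1974) Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory*, 10: 227–236.
10. Gupta C., Balakrishnan S. and Ramdas A. (2021) Path length bounds for gradient descent and flow, *Journal of Machine Learning Research*, 22(68): 1–63.
11. Kornowski G. (2026) The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837.
12. Manselli P. and Pucci C. (1991) Maximum length of steepest descent curves for quasi-convex functions, *Geometriae Dedicata*, 38: 211–227.
13. Motzkin T.S. and Schoenberg I.J. (1954) The relaxation method for linear inequalities, *Canadian Journal of Mathematics*, 6: 393–404.
14. von Neumann J. and Schoenberg I.J. (1941) Fourier integrals and metric geometry, *Transactions of the American Mathematical Society*, 50: 226–251.
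15. Welch L.R. (1974) Lower bounds on the maximum cross correlation of signals, *IEEE Transactions on Information Theory*, 20: 397–399.
16. Wolfe P. (1975) A method of conjugate subgradients for minimizing nondifferentiable functions, *Mathematical Programming Study*, 3: 145–173.
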